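# The cost of center-outward ranks in fixed dimension: the closest-pair exponent for arbitrary grids, and almost-linear time for polar grids with random directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-outward ranks and signs are obtained by optimally assigning $n$ observations in $\mathbb R^d$ to $n$ grid points. We study the complexity of this step for fixed $d$. For arbitrary data and an arbitrary grid with $L$-bit integer coordinates, we give a randomized algorithm that finds an optimal assignment in time $n^{2-2/(\lceil d/2\rceil+1)+o(1)}L^{O(1)}$. The exponent is $4/3$ in dimensions three and four. It equals the exponent in the classical bound for bichromatic closest pairs, and a dimension-preserving reduction shows that any smaller exponent would carry over to that problem. We then prove that Hallin's polar grid with independent uniform directions escapes this barrier in every fixed dimension. With high probability over the directions, any data of norm at most $2^L$ can be assigned to within $2^{-L}$ of the optimal cost in $n^{1+o(1)}L^{O(1)}$ arithmetic operations. For samples with a bounded density and a finite moment of some positive order, this gives the exact ranks and signs in time $n^{1+o(1)}$, with probability tending to one.

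## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be observations and let $u_1,\dots,u_n\in\mathbb R^d$ be a reference grid. This paper concerns the time needed to solve
$$\min_{\pi}\ \sum_{i=1}^n\|x_i-u_{\pi(i)}\|^2 \tag{1.1}$$
over permutations $\pi$. The solution defines the center-outward ranks and signs of Hallin et al. (2021). Shi, Drton and Han (2022) and Deb and Sen (2023) combined ranks of this kind with distance covariance to obtain consistent distribution-free tests of independence. One of their aims was computational, since such tests need no resampling. The remaining bottleneck is (1.1).

For $d=1$ the problem is sorting. For integer points with squared distances at most $N$, Shi et al. (2022, Theorem 5.1) rely on the $O(n^{5/2}\log(nN))$ algorithm of Gabow and Tarjan (1989). For $d=2$ they cite the $O(n^{3/2+\epsilon}\log N)$ algorithm of Sharathkumar and Agarwal (2012). The latter uses about $n^{3/2}$ weighted nearest-neighbor operations. With the data structures of Agarwal and Matoušek (1995), it gives exponent $11/6+\epsilon$ for $d=3,4$ and no subquadratic bound for $d\ge5$. The minimum-cost flow algorithm of Chen et al. (2022) gives exponent $2+o(1)$ in any dimension.

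Further work has followed two lines. The first accepts an error $\epsilon$ at a price polynomial in $1/\epsilon$ (Altschuler et al., 2018; Lahn and Raghvendra, 2021), which is too coarse to identify the ranks. The second restricts both point sets. Gattani et al. (2023) treat two samples from one distribution. Jacobs and Phillips (2026), building on Auricchio et al. (2018), obtain exponent $1+1/d+o(1)$ for two measures on a common $n$-point lattice. In rank-based inference, however, only the grid is under the statistician's control. This leads to two questions. How much does it cost to rank arbitrary data? And does the grid that statisticians use make the task almost as cheap as sorting?

We give three results, all for fixed $d$, with a polynomial dependence on the number of bits of precision.

- For arbitrary data and grids, (1.1) can be solved by a randomized algorithm with exponent $2-2/(\lceil d/2\rceil+1)+o(1)$. This is the exponent that Agarwal et al. (1991) obtained for finding a single closest pair between two point sets.
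- That closest-pair problem reduces to (1.1) in the same dimension. Our exponent therefore cannot be lowered, for any $d\ge3$, without lowering theirs on integer inputs.
- On the polar grid with independent uniform directions, the exponent is $1+o(1)$. This holds for arbitrary data and for any numbers of spheres and rays.

The algorithms cover the matrix of reduced costs by blocks whose rows agree up to a constant factor. One sampling procedure builds all these covers. The main geometric difficulty is that a polar grid is concentrated on rays and spheres, so a convex set of negligible volume can contain many of its points.

Several ingredients are borrowed. Improving dual variables by repeated approximation is the idea behind cost scaling; see also Klein and Subramanian (1997) and Haeupler et al. (2026). Cabello et al. (2023) and Andoni et al. (2026) run flow algorithms on compressed geometric graphs. Our sampling follows Clarkson and Shor (1989) and Matoušek (1992), and it uses barycentric spanners in the sense of Awerbuch and Kleinberg (2008). Our counting arguments adapt the link between flags and Hilbert geometry (Vernicos and Walsh, 2021) and the cap-covering method (Bárány and Larman, 1988; Arya et al., 2017).

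Section 2 gives the background and Section 3 states the results. Section 4 presents the general theorems behind them. All proofs are in Appendix A.

**Notation.** Constants $c,C>0$ may depend on $d$ and may change between occurrences. Input points have norm at most $2^L$, where $L\ge\log_2n$. We assume $L\le n$, since otherwise the Hungarian method takes time $O(L^3)$. The symbol $\widetilde O(\cdot)$ hides a factor $n^{o(1)}L^{O(1)}$. "With high probability" (w.h.p.) means with probability at least $1-n^{-a}$, where $a$ can be made any constant by enlarging the other constants. We write $\sigma$ for the uniform law on the unit sphere $\mathcal S_{d-1}$. Time counts arithmetic operations, square roots and comparisons on real numbers; no unit-cost rounding is used.

## 2 Center-outward ranks and signs

**Definition 2.1.** Let $d\ge2$ and $n=n_Rn_S+n_0$ with $0\le n_0<\min\{n_R,n_S\}$. The *polar grid* with directions $\theta_1,\dots,\theta_{n_S}\in\mathcal S_{d-1}$ consists of $n_0$ copies of the origin and the points
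$$\frac{j}{n_R+1}\,\theta_l,\qquad 1\le j\le n_R,\quad 1\le l\le n_S .$$
It has *random directions* if the $\theta_l$ are drawn independently from $\sigma$.

Random directions are one of the two choices proposed by Shi et al. (2022, Section 2) for $d\ge3$.

**Definition 2.2.** If $\pi$ solves (1.1), the *empirical center-outward distribution function* is $\mathbf F^{(n)}_\pm(x_i)=u_{\pi(i)}$. On a polar grid, the *rank* of $x_i$ is $(n_R+1)\|u_{\pi(i)}\|$ and its *sign* is the direction of $u_{\pi(i)}$. An assignment is *$L$-accurate* if its cost exceeds the minimum in (1.1) by at most $2^{-L}$.

For integer data and an integer grid, an $L$-accurate assignment is optimal. We use the following known result as a black box.

**Proposition 2.1** (Chen et al., 2022; Kang and Payor, 2015; Bernstein et al., 2022). *Consider a feasible uncapacitated flow problem with $m$ arcs, integer demands and nonnegative integer costs, all polynomially bounded in $m$. In time $m^{1+o(1)}$ one can find w.h.p. an integral minimum-cost flow and node potentials $y$ such that $y(w)-y(v)\le\mathrm{cost}(v,w)$ on every arc, with equality on arcs carrying flow. Moreover, $|y|$ is at most $m$ times the largest cost.*

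The three references supply the optimal flow, its rounding, and the potentials as shortest-path distances in the residual graph.

## 3 The cost of ranks and signs

Our first result allows any data and any grid.

**Theorem 3.1** (Arbitrary grids). *Fix $d\ge1$. A randomized algorithm finds w.h.p. an $L$-accurate solution of (1.1) in time*
$$\widetilde O\big(n^{2-2/(\lceil d/2\rceil+1)}\big).$$

The *bichromatic closest-pair problem* asks for $a\in A$ and $b\in B$ minimizing $\|a-b\|$, given two sets of $n$ points in $\mathbb R^d$. Agarwal et al. (1991) solve it in time $O(n^{2-2/(\lceil d/2\rceil+1)+\epsilon})$ and deduce the same bound for Euclidean minimum spanning trees. We know of no improvement of this exponent.

**Theorem 3.2** (Ranks are at least as hard as closest pairs). *Fix $d\ge2$ and $\alpha\ge1$. Suppose that (1.1) can be solved exactly in time $n^\alpha L^{O(1)}$ for all integer inputs in $\mathbb R^d$. Then the bichromatic closest-pair problem for integer inputs in $\mathbb R^d$ can be solved in time $n^\alpha L^{O(1)}$.*

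The polar grid avoids this barrier.

**Theorem 3.3** (Polar grids). *Fix $d\ge2$ and consider a polar grid with random directions and any factorization of $n$. There is a randomized algorithm for which the following holds w.h.p. over the directions. For every $L$ and all data of norm at most $2^L$, the algorithm finds w.h.p. an $L$-accurate assignment in time $\widetilde O(n)$.*

The polar grid has real coordinates, so exactness needs a separate argument.

**Proposition 3.1** (Exactness). *Consider a polar grid with random directions that are independent of the data.*

*(i) If the data are integer points of norm at most $2^L$, then w.h.p. every $CL$-accurate assignment is optimal.*

*(ii) Suppose the data are i.i.d. with a bounded density and $E\|X\|^\gamma<\infty$ for some $\gamma>0$. Then there is $L=O(\log n)$, with a constant depending on the law, such that w.h.p. the data have norm at most $2^L$ and every $L$-accurate assignment is optimal.*

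Let $U_i$ and $V_i$ be the grid points assigned to $X_i\in\mathbb R^p$ and $Y_i\in\mathbb R^q$. Put $a_{ij}=\|U_i-U_j\|$ and $b_{ij}=\|V_i-V_j\|$, and let a subscript $+$ denote summation. The statistic of Shi et al. (2022) is
$$\widehat M_n=\frac{\sum_{i,j}a_{ij}b_{ij}}{n-3}-\frac{2\sum_ia_{i+}b_{i+}}{(n-2)(n-3)}+\frac{a_{++}b_{++}}{(n-1)(n-2)(n-3)}. \tag{3.1}$$

**Corollary 3.1.** *Fix $p,q\ge2$ and $a>0$. Let $(X_i,Y_i)$ be i.i.d., with both marginals as in Proposition 3.1(ii), and use polar grids with random directions independent of the data. Then w.h.p. the exact ranks and signs, and $\widehat M_n$ to within $n^{-a}$, can be computed in time $n^{1+o(1)}$.*

**Remark 3.1.** These are asymptotic statements. The hidden factors grow quickly with $d$ and include those of Proposition 2.1, so we make no claim about practical speed. Polar grids with deterministic directions are covered by Theorem 3.1. They are covered by the proof of Theorem 3.3 only when they satisfy condition (A.2) below.

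## 4 Theoretical analysis

**Definition 4.1.** A *slack matrix* has entries
$$M_{ij}=\phi_i+\psi_j-2\langle x_i,u_j\rangle\ \ge\ \tau>0,$$
where $|\phi_i|,|\psi_j|,\|x_i\|,\|u_j\|,\tau$ and $1/\tau$ are at most $2^{O(L)}$. A *block* $(A,W,z)$ consists of rows $A$, columns $W$ and a row $z\in A$ such that
$$|M_{ij}-M_{zj}|\le M_{zj}/3\qquad(i\in A,\ j\in W).$$
A *cover* is an explicit list of blocks whose rectangles $A\times W$ contain every entry.

Transposes and submatrices of slack matrices are again slack matrices. The first general theorem reduces (1.1) to the construction of covers.

**Theorem 4.1.** *Suppose that every slack matrix on the given points can be covered w.h.p. in time $T\ge n$. Then an $L$-accurate assignment can be found w.h.p. in time $\widetilde O(T)$.*

We now describe the procedure that builds covers. Put $H=\lceil\sqrt{\log_2n}\,\rceil$, $K=2^H$ and $\varepsilon=2^{-d-3}$. The quantities $K$, $C^H$ and $H^H$ are all $n^{o(1)}$.

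**Algorithm 4.1.** The input is a set $I$ of rows and a set $J$ of columns. Let $h=\max\{1,\lceil\log_K|J|\rceil\}$ and $w_k=K^{h-k}$, so that $h\le H$ and $1=w_h\le w_1\le|J|\le w_0$. Level $0$ has the single *cell* $(I,J)$. For $k=1,\dots,h$, draw $R_k\subseteq J$ by including each column independently with probability $1/w_k$. Then process each cell $(A,W)$ of level $k-1$ as follows.

1. While unclustered rows of $A$ remain, choose one of them, $z$. Its *cluster* $A'$ consists of all unclustered $i\in A$ with $|M_{ij}-M_{zj}|\le\varepsilon M_{zj}$ for every $j\in W\cap R_k$.
2. In the *pruned* version only, drop each cluster with fewer than $w_k$ rows.
3. In each remaining cluster, choose a basis $v_{i_1},v_{i_2},\dots$ for the span of the vectors $v_i=(x_i-x_z,\phi_i-\phi_z)$, $i\in A'$. At each step take the vector farthest from the span of those already chosen.
4. Let $W'=\{j\in W:|M_{i_lj}-M_{zj}|>\varepsilon M_{zj}\text{ for some }l\}$. Output $(A',W\setminus W',z)$ and make $(A',W')$ a cell of level $k$.

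The cost of the procedure depends on a covering number. Call a set of rows *comparable on $R$* if $M_{ij}\le\Lambda M_{i'j}$ for all rows $i,i'$ in the set and all $j\in R$, where $\Lambda=5(d+2)^2$. Let $N(I,R)$ be the least number of such sets that partition $I$. Write $R_{\le k}=R_1\cup\dots\cup R_k$. This set includes each column independently with probability at most $2/w_k$.

**Theorem 4.2.** *Both versions of Algorithm 4.1 satisfy the following w.h.p.*

*(i) All outputs are blocks. After level $k$, these blocks and the level-$k$ cells contain every entry of $I\times J$ whose row has not been dropped. Cells of level $h$ have no columns.*

*(ii) Every level-$k$ cell has $O(w_k\log n)$ columns.*

*(iii) For every $I'\subseteq I$, at most $C^kN(I',R_{\le k})$ clusters of level $k$ meet $I'$.*

*(iv) If level $k$ has $q_k$ cells, it takes time $\widetilde O(|I|+|J|+q_kw_k)$. In particular, the pruned version takes time $\widetilde O(|I|+|J|)$.*

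Two lemmas bound the covering numbers. The objects in them serve only the analysis and are never computed.

**Lemma 4.1.** *(i) We have $N(I,R)\le L^{O(1)}(1+|R|)^{\lceil d/2\rceil}$.*

*(ii) If the points $u_j$, $j\in R$, are nonzero and lie on $k$ rays from the origin, then $N(I,R)\le(1+|R|)\{(k+1)L\}^{O(1)}$.*

**Lemma 4.2.** *Fix a slack matrix and a convex body $\Omega$ in the unit ball. Each row $i$ has convex bodies $S_i^0\subseteq\dots\subseteq S_i^{\bar k}=\Omega$, with $\bar k=O(L)$ and $\operatorname{vol}S_i^{k+1}\le2^d\operatorname{vol}S_i^k$, that have the following property. Put $S_i^{-1}=\varnothing$. Given any set of rows and any indices $0\le k_i\le\bar k$, the rows can be partitioned into classes, each containing a representative $z$, such that*

*(i) the class of $z$ is comparable on the columns with $u_j\in\Omega\setminus S_z^{k_z-1}$;*

*(ii) $\sum_z\operatorname{vol}S_z^{k_z}\le CL^2\operatorname{vol}\big(\bigcup_zS_z^{k_z}\big)$.*

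## A Proofs

The proofs in Section A.1 use the results of Section 4. Those are proved independently in Section A.2.

### A.1 Proofs for Section 3

#### A.1.1 Proof of Theorem 3.1

By Theorem 4.1 it suffices to cover an arbitrary slack matrix. Let $\kappa=\lceil d/2\rceil$. W.h.p. $|R_{\le k}|\le C(|J|/w_k)\log n$. By Theorem 4.2(iii) and Lemma 4.1(i), level $k$ therefore has $\widetilde O((|J|/w_k)^\kappa)$ cells. Hence the unpruned algorithm covers $I\times J$ in time
$$\widetilde O(|I|+|J|^\kappa). \tag{A.1}$$

Put $r=\lceil n^{1/(\kappa+1)}\rceil$. Run the unpruned algorithm on the whole matrix, and stop after the first level $k\ge1$ with $w_k\le n/r$. Then $n/w_k\le Kr$, so the time spent is $\widetilde O(nr^{\kappa-1})=\widetilde O(r^{2\kappa})$.

There remain $\widetilde O(r^\kappa)$ cells with disjoint row sets and $\widetilde O(n/r)$ columns each. Split the row sets into pieces of at most $r$ rows. Since $n/r\le r^\kappa$, there are $\widetilde O(r^\kappa)$ pieces. By (A.1), the transpose of each piece can be covered in time $\widetilde O(n/r+r^\kappa)=\widetilde O(r^\kappa)$.

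A block of the transpose need not be a block of $M$, so we convert it. The proof of Theorem 4.2(i) gives relative error at most $1/4$ for the output blocks. Running the transposed instances with $\varepsilon/10$ in place of $\varepsilon$ changes only constants and gives relative error at most $1/40$. Each resulting rectangle $A\times W$ then has a column $j_0$ with $|M_{ij}-M_{ij_0}|\le M_{ij_0}/40$ throughout. Split $A$ into $O(L)$ groups on which $M_{ij_0}$ varies by a factor of at most $1.1$. Within a group, any two entries have ratio at most $1.1\cdot41/39<4/3$, so the group forms a block of $M$.

The total time is $\widetilde O(r^{2\kappa})=\widetilde O(n^{2-2/(\kappa+1)})$. ∎

#### A.1.2 Proof of Theorem 3.2

We may assume $A\cap B=\varnothing$.

**Step I: separation.** Assign each pair $(a,b)$ to the coarsest dyadic level at which the cubes containing $a$ and $b$ are at least a large constant number of side lengths apart. There are $O(L)$ levels, and each cube has $O(1)$ partners. This gives subproblems of total size $O(nL)$.

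Consider one subproblem and let $\Delta\ge1$ be its closest-pair distance. We may assume that $A$ and $B$ have diameter at most $\Delta/10$. All vectors $b-a$ are then within $45^\circ$ of the direction $e$ of any one of them.

Choose a simplicial cone $\mathcal C$ that lies within $45^\circ$ of $e$ and contains all vectors within some angle $\beta=\beta(d)>0$ of $e$. For $v,v'\in\mathcal C$ we have $\langle b-a,v+v'\rangle\ge0$, so
$$\|(b+v')-(a-v)\|\ge\|b-a\|.$$
We may therefore delete each $a\in A$ for which $a'-a\in\mathcal C$ for some other $a'\in A$. This is a maxima problem and takes near-linear time (Kung et al., 1975). Afterwards no nonzero difference of points of $A$ lies in $\pm\mathcal C$. Consequently, for $a,a'\in A$,
$$\|a'-a-te\|\le\rho\quad\Longrightarrow\quad|t|\le C\rho\ \text{ and }\ \|a'-a\|\le C\rho. \tag{$*$}$$

**Step II: a tree of empty balls.** Let $\eta>0$ be a small constant and put $s_k=\eta(1+\eta)^k$. Let $A_k$ be a maximal $\eta s_k$-separated subset of $A$, found greedily by bucketing. Then $A_0=A$. Stop at the first $k$ with $|A_k|=1$, which is $O(L)$. Define
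$$P=A\cup\{a-s_ke:\ a\in A_k,\ k\ge0\}.$$
Link $a$ to $a-s_0e$. Link $a-s_ke$ to a point $a'-s_{k+1}e$ with $a'\in A_{k+1}$ and $\|a-a'\|\le\eta s_{k+1}$. The links connect $P$. Their lengths are $\eta$ and at most $3\eta s_k$, respectively, and all are at most $\Delta/2$.

We claim that the bounding box of the ball having a link as its diameter contains $O(1)$ points of $P$. Suppose $a'-se\in P$ is within $3\sqrt d\,\eta s_k$ of $a-s_ke$. By $(*)$, both $|s-s_k|$ and $\|a'-a\|$ are at most $C\eta s_k$. For small $\eta$ this leaves $O(1)$ levels, and separation leaves $O(1)$ points on each level. Similarly, if $a'-se$ is within $\sqrt d\,\eta$ of $a$, then $s\le C\eta$, and $a'=a$ by integrality. This proves the claim. Orthogonal range searching finds these points in polylogarithmic time per link.

Suppose a ball has $p,p'\in P$ on its boundary and $p''\in P$ in its interior. Contract it about $p$ until its boundary passes through $p''$, and do the same about $p'$. Both new balls lie in the old one and have fewer interior points of $P$. By repeating this, we replace each link with a path of $O(1)$ edges. Each edge has a ball of radius at most $\Delta/4$ with the endpoints of the edge on its boundary and no point of $P$ in its interior.

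Keep a spanning tree of these edges, with its $|P|-1$ balls. In the same way, with $-e$ and $-\mathcal C$, prune $B$ and build a set $Q\supseteq B$ with a tree of $|Q|-1$ balls.

**Step III: the assignment.** As data take $P$ and the centers of the balls of $Q$. As grid take $Q$ and the centers of the balls of $P$. Both lists have $|P|+|Q|-1$ points.

For the analysis, give weight $0$ to points of $P$ and weight $\Delta^2$ to points of $Q$. Give weight $\rho^2$ to the center $o$ of a $P$-ball of radius $\rho$, and weight $\rho'^2-\Delta^2$ to the center $o'$ of a $Q$-ball of radius $\rho'$. Subtracting the weights of both endpoints from each cost shifts the cost of all assignments equally. The four types of cost become
$$\|p-o\|^2-\rho^2,\qquad\|o'-q\|^2-\rho'^2,\qquad\|p-q\|^2-\Delta^2,\qquad\|o'-o\|^2+\Delta^2-\rho^2-\rho'^2 .$$
The first two are nonnegative because the balls are empty, the third by Step I, and the fourth by the bound on the radii.

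Root the two trees at a closest pair of $A\times B$. Match the roots to each other, and match every other vertex to the center of the ball of its parent edge. This assignment has shifted cost zero, so it is optimal.

Conversely, every assignment matches some $p\in P$ to some $q\in Q$, because $P$ has only $|P|-1$ balls. Let $p,q$ arise from $a\in A$ and $b\in B$. If the assignment is within $1/2$ of optimal, then
$$\|a-b\|^2\le\|p-q\|^2\le\Delta^2+1/2 .$$
By integrality, $(a,b)$ is a closest pair.

Such an assignment is obtained by rounding all coordinates to $O(L)$ bits and solving the resulting integer instance. All instances together have $O(nL^2)$ points, and $\alpha\ge1$. The total time is therefore $n^\alpha L^{O(1)}$. ∎

#### A.1.3 Proof of Theorem 3.3

By Theorem 4.1 it suffices to cover any slack matrix in time $\widetilde O(n)$. Write $s=n_S$.

**Step I: splitting the grid.** On the columns at the origin, $M_{ij}=\phi_i+\psi_j$. Group the rows so that their smallest such entry varies by a factor of at most $4/3$ within each group. This covers those columns with $O(L)$ blocks.

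The other columns are the union of $O(\log n)$ *parts*. A part is specified by a power of two $m<2n_R$, a coordinate $a$ and a sign. It contains the points with radial index $j\in(m/2,m]$ and direction satisfying $\pm\theta^{(a)}\ge d^{-1/2}$. We treat each nonempty part separately. Rescaling the grid and the data inversely leaves $M$ unchanged, so we may take the radii to be $j/m\in(1/2,1]$. The part then lies in
$$\Omega_0=\{u:\ \|u\|\le1,\ \pm u^{(a)}\ge1/(2\sqrt d)\}.$$

Arrange the radii in a tree whose nodes at depth $\ell$ are the nonempty residue classes of $j$ modulo $K^\ell$. The leaves are at the first depth with $K^\ell\ge m/2$. This depth is at most $H$, and each leaf holds one radius. Let $J_v$ be the set of columns of node $v$. The radii of an internal node have spacing $\delta=K^\ell/m$, and we put $n_v=s/\delta$. Then $|J_v|\le n_v$, and the numbers $n_v$ at any one depth sum to at most $sm\le2n$.

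**Step II: regularity of the directions.** Consider all sets
$$D=\{\theta\in\mathcal S_{d-1}:\ r\theta\in E\cap\Omega\text{ for at least }b\text{ values }r\in\mathcal R\}.$$
Here $E$ is an ellipsoid, $\Omega$ is the unit ball or one of the sets $\Omega_0$, $b\ge1$, and $\mathcal R$ is an arithmetic progression in $\{1/m,\dots,1\}$ for some $m\le2n$. W.h.p., simultaneously for all these sets,
$$\#\{l:\theta_l\in D\}\le2s\,\sigma(D)+C\log n. \tag{A.2}$$

Indeed, there are $n^{O(1)}$ relevant triples $(\Omega,b,\mathcal R)$. Given $2s$ directions, ellipsoids cut the $2s|\mathcal R|$ points $r\theta$ in $n^{O(1)}$ ways. So the shatter coefficient $\mathbb S(2s)$ of the family is $n^{O(1)}$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\zeta$, every count $Z_D$ on the left of (A.2) satisfies
$$Z_D-s\sigma(D)\le2\sqrt{Z_D\log\{4\mathbb S(2s)/\zeta\}}.$$
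This gives (A.2). It is the only property of the directions that we use, and it does not involve the data.

**Step III: covering numbers.** We start with two volume bounds. Let $\operatorname{sh}T=\{u/\|u\|:u\in T\}$.

**Lemma A.1.** *Let $T$ be a convex body and let $r_0=\min_{u\in T}\|u\|$.*

*(i) If $0<\delta\le r-r_0$, then*
$$\delta\cdot\operatorname{area}(T\cap r\mathcal S_{d-1})\le d\cdot\operatorname{vol}\{u\in T:r-\delta\le\|u\|\le r\}.$$

*(ii) If $T\subseteq\Omega_0$ meets a ray from the origin in a segment of length $\chi$, then $\chi\,\sigma(\operatorname{sh}T)\le C\operatorname{vol}T$.*

*Proof.* (i) Let $v\in T$ have norm $r_0$. For $u\in T\cap r\mathcal S_{d-1}$ put $b(u)=\langle u-v,u\rangle/r$, so that $b(u)\ge r-r_0\ge\delta$. The map
$$(u,\lambda)\mapsto u+\lambda(v-u),\qquad0\le\lambda<\delta/b(u),$$
is injective and has Jacobian $b(u)(1-\lambda)^{d-1}$. Its values lie in $T$ and have norm between $r-\lambda b(u)\ge r-\delta$ and $r$. The integral of the Jacobian over $\lambda$ is at least $\delta/d$.

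(ii) Divide the coordinates other than $u^{(a)}$ by $u^{(a)}$, and replace $u^{(a)}$ by $1/u^{(a)}$. On $\Omega_0$ this projective map is bi-Lipschitz, preserves convexity, and sends rays to vertical lines. The vertical chord length of the image of $T$ is a concave function on its projection. The volume of the image is therefore at least $1/d$ times the longest chord times the area of the projection. That area is at least $c\,\sigma(\operatorname{sh}T)$. ∎

For the bodies of Lemma 4.2, let $T_i^k$ be the intersection of $\Omega$ with the $d$-fold dilate of the John ellipsoid of $S_i^k$. Then $S_i^k\subseteq T_i^k$ and $\operatorname{vol}T_i^k\le d^d\operatorname{vol}S_i^k$. A *$w$-sample* is a random set that includes each column independently with probability at most $2/w$.

**Lemma A.2.** *Let $v$ be a leaf, let $1\le w\le s$, and let $R\subseteq J_v$ be a $w$-sample. Then w.h.p. $N(I,R)\le L^{O(1)}s/w$ for every set $I$ of rows.*

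*Proof.* Rescale so that the columns lie on $\mathcal S_{d-1}$, and let $\Omega$ be the unit ball. Let $k_i$ be the first index with $\sigma(T_i^{k_i}\cap\mathcal S_{d-1})>w/(2s)$. It exists because $T_i^{\bar k}=\Omega$.

Let $b_i=1-\min\{\|u\|:u\in T_i^{k_i}\}$. The set $T_i^{k_i}$ contains two unit vectors at distance at least $c/s$, and also their midpoint. Hence $b_i\ge c/s^2$. Divide the rows into $O(\log n)$ groups, each with $b_i\in(b/2,b]$ for some $b$.

Within a group, Lemma A.1(i) gives $\operatorname{vol}S_i^{k_i}\ge cbw/s$. All these bodies lie in a shell of volume at most $Cb$. By Lemma 4.2, the group splits into $O(L^2s/w)$ classes, each comparable outside $S_z^{k_z-1}$.

By the minimality of $k_z$ and (A.2), that set contains at most $w+C\log n$ columns. W.h.p. only $O(\log n)$ of them are in $R$. Lemma 4.1(i) then splits each class into $L^{O(1)}$ sets that are comparable on all of $R$. ∎

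**Lemma A.3.** *Let $v$ be an internal node and let $1\le w\le n_v$. One can attach to each row at most one radius of $v$ so that the following holds. Let $v'$ be a child of $v$, and let $I'$ be the set of rows with no attached radius in $v'$. If $R\subseteq J_{v'}$ is a $w$-sample, then w.h.p. $N(I',R)\le L^{O(1)}n_v/w$.*

*Proof.* Take $\Omega=\Omega_0$. Call $T$ *large* if
$$\operatorname{vol}T>c_0w/n_v\qquad\text{and}\qquad\sigma(\operatorname{sh}T)>c_0/s,$$
where the constant $c_0>0$ is smaller than both $\operatorname{vol}\Omega_0$ and $\sigma(\operatorname{sh}\Omega_0)$. Let $k_i$ be the first index for which $T_i^{k_i}$ is large. Apply Lemma 4.2 and write $T_z=T_z^{k_z}$. Then
$$\sum_z\operatorname{vol}T_z\le CL^2. \tag{A.3}$$

Fix $z$, and let $r_0$ be the least norm in $T_z$. At most one radius of $v$ lies in $[r_0,r_0+\delta)$. Attach it to all rows in the class of $z$.

Let $\nu(\theta)$ count the radii $r\ge r_0+\delta$ of $v$ with $r\theta\in T_z$. For these radii, the shells in Lemma A.1(i) have disjoint interiors, so
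$$s\int\nu\,d\sigma\le Cn_v\operatorname{vol}T_z .$$
Since $T_z$ is large, Lemma A.1(ii) bounds its radial chords by $Cs\operatorname{vol}T_z$. Thus
$$\max\nu\le1+Cn_v\operatorname{vol}T_z\le C'n_v\operatorname{vol}T_z .$$
Summing (A.2) over $b=1,\dots,\max\nu$ gives $\sum_l\nu(\theta_l)\le Cn_v\operatorname{vol}(T_z)\log n$.

Suppose now that the class of $z$ has no attached radius in $v'$. Let $R_z$ be the set of columns of $R$ that lie in $S_z^{k_z-1}\subseteq T_z$. By the last bound and Chernoff's inequality, w.h.p.
$$1+|R_z|\le C(n_v/w)\operatorname{vol}(T_z)\log n. \tag{A.4}$$

We claim that $R_z$ lies on $O(\log n)$ rays. If $k_z=0$, it is empty. Otherwise $T_z^{k_z-1}$ is not large, and there are two cases.

- If $\sigma(\operatorname{sh}T_z^{k_z-1})\le c_0/s$, the claim follows from (A.2) with $b=1$.
- If $\operatorname{vol}T_z^{k_z-1}\le c_0w/n_v$, then $\operatorname{vol}T_z\le(2d)^dc_0w/n_v$, and (A.4) gives $|R_z|=O(\log n)$.

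By Lemma 4.1(ii) and (A.4), the class of $z$ splits into $L^{O(1)}(n_v/w)\operatorname{vol}T_z$ sets that are comparable on $R$. Summing over $z$ with (A.3) finishes the proof. ∎

**Step IV: the recursion.** The algorithm does not know the attached radii. It uses pruning to pass the affected rows further down the tree.

Each node $v$ receives a set $F_v$ of rows and must cover $F_v\times J_v$. The root receives all rows. At a leaf, run the unpruned Algorithm 4.1. By Theorem 4.2 and Lemma A.2, this takes time $\widetilde O(|F_v|+s)$.

At an internal node $v$, run the pruned algorithm on $F_v\times J_{v'}$ for each of the at most $K$ children $v'$. Pass the dropped rows to $v'$ as $F_{v'}$. These runs take time $\widetilde O(|F_v|+n_v)$ in total.

Call a row *bad* for $v'$ if Lemma A.3 attaches to it a radius of $v'$ for some $w\in\{1,K,\dots,K^{H-1}\}$ with $w\le n_v$. Each row is bad for at most $H$ children. By Lemma A.3 and Theorem 4.2(iii), the rows that are not bad for $v'$ meet $\widetilde O(n_v/w_k)$ clusters of level $k$. A dropped cluster has fewer than $w_k$ rows. Therefore
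$$\sum_{v'}|F_{v'}|\le H|F_v|+\widetilde O(n_v).$$

Let $f_\ell$ be the sum of $|F_v|$ over the nodes at depth $\ell$. Then $f_0=n$ and $f_{\ell+1}\le Hf_\ell+\widetilde O(n)$. The depth is at most $H$, so $f_\ell\le(H+1)^H\,\widetilde O(n)=\widetilde O(n)$. Summing the running times over all nodes and parts gives $\widetilde O(n)$. Only polynomially many high-probability events were used, so they hold together w.h.p. ∎

#### A.1.4 Proof of Proposition 3.1

Both parts are standard isolation arguments. Problem (1.1) is equivalent to maximizing $\sum_i\langle x_i,u_{\pi(i)}\rangle$.

(i) After multiplication by $n_R+1$, the objective is $\sum_l\langle\theta_l,y_l(\pi)\rangle$, where each $y_l(\pi)$ is an integer vector of norm at most $n^22^L$. Fix $l$ and the other directions. The best value subject to $y_l(\pi)=y$ has the form $c_y+\langle\theta_l,y\rangle$, where $c_y$ does not depend on $\theta_l$. For $y\ne y'$, these two values are within $\eta$ of each other with probability at most $C\sqrt\eta$.

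There are $2^{O(L)}$ triples $(l,y,y')$, so for $\eta=2^{-CL}$ w.h.p. no such coincidence occurs. An assignment within $\eta$ of the maximum then has the same vectors $y_l$ as an optimal one, and so is optimal.

(ii) W.h.p. all $\|X_i\|\le n^C$ and distinct grid points are at least $n^{-C}$ apart. Fix such a grid, an index $i$ and the other observations. The best value with $X_i$ assigned to $u$ has the form $c_u+\langle X_i,u\rangle$.

For $u\ne u'$, these values are within $\eta$ only if $X_i$ lies in a fixed slab of width at most $2\eta n^C$. The part of that slab in the ball of radius $n^C$ has probability at most $n^{O(1)}\eta$. Take $\eta=n^{-C'}$ with $C'$ large, and apply a union bound over $(i,u,u')$. W.h.p. every assignment within $\eta$ of the maximum then sends each $X_i$ to the same point as an optimal one. ∎

#### A.1.5 Proof of Corollary 3.1

The claim about ranks and signs follows from Theorem 3.3 and Proposition 3.1(ii). To evaluate (3.1), we use a tensor form of the fast multipole idea of Greengard and Rokhlin (1987).

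Let $d\in\{p,q\}$. Assign a pair $u,u'$ in the open unit ball of $\mathbb R^d$ to the coarsest dyadic level $k$ at which their cubes, of side $2^{-k}$, do not touch. Then $4^k\|u-u'\|^2\in[1,16d]$, and each cube has $O(1)$ partners. On $[1,16d]$, a Taylor polynomial of degree $O(\log n)$ approximates the square root to within $n^{-C}$. Pairs not separated by level $C'\log n$ may be given distance zero.

Expanding the polynomials gives
$$\|u-u'\|=\langle\alpha(u),\alpha'(u')\rangle+O(n^{-C}).$$
The vectors $\alpha,\alpha'$ are indexed by pairs of cubes and monomials, and each has $\log^{O(1)}n$ nonzero entries. Let $\beta,\beta'$ be the corresponding vectors for the second sample. Up to $O(n^{2-C})$, the sum $\sum_{i,j}a_{ij}b_{ij}$ equals
$$\Big\langle\sum_i\alpha(U_i)\otimes\beta(V_i),\ \sum_j\alpha'(U_j)\otimes\beta'(V_j)\Big\rangle .$$
Likewise, $a_{i+}$ is approximated by $\langle\alpha(U_i),\sum_j\alpha'(U_j)\rangle$, and $b_{i+}$ analogously. By sorting the nonzero entries, all these quantities are computed in time $n\log^{O(1)}n$. ∎

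### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorem 4.1

We maintain potentials $a_i,b_j$ and a number $G$ such that
$$D_{ij}:=\|x_i-u_j\|^2-a_i-b_j\ge0,\qquad g:=\min_\pi\sum_iD_{i\pi(i)}\le G .$$
Initially $a=b=0$ and $G=n4^{L+1}$.

In each round put $\tau=G/(16n)$ and cover $M=D+\tau$. We may assume that the cover has size $O(n^2)$, since otherwise the trivial cover can be used. Build a network with unit supply at each row, unit demand at each column, and one node for each block $(A,W,z)$. Join each $i\in A$ to this node at cost zero. Join the node to each $j\in W$ at cost
$$k=\min\Big\{17n,\ \Big\lfloor\Big(\frac{2M_{zj}}{3\tau}-1\Big)_+\Big\rfloor\Big\},$$
which is found by binary search. Since $M_{ij}/2\le2M_{zj}/3\le M_{ij}$, a path from $i$ to $j$ of cost $k$ satisfies
$$\tau k\le D_{ij},\qquad\text{and}\qquad\tau k\ge D_{ij}/2-2\tau\ \text{ if }k<17n .$$

Apply Proposition 2.1. Let $k^*$ be the cost of the flow and let $\pi$ be a permutation obtained by decomposing it into paths. The first inequality gives $\tau k^*\le g\le16n\tau$, so no arc of cost $17n$ is used. The second then gives
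$$g\le\sum_iD_{i\pi(i)}\le2\tau k^*+G/4. \tag{A.5}$$
In particular, $\pi$ is within $g+G/4\le2G$ of optimal.

Replace $a_i$ by $a_i-\tau y(i)$ and $b_j$ by $b_j+\tau y(j)$. Every pair $(i,j)$ is joined by a path, so the new $D$ is nonnegative. Complementary slackness gives $\sum_jy(j)-\sum_iy(i)=k^*$. By (A.5), the new value of $g$ is
$$g-\tau k^*\le g/2+G/8\le5G/8 .$$
We may therefore replace $G$ by $5G/8$.

After $O(L)$ rounds we have $2G\le2^{-L}$, and the permutation of that round is $L$-accurate. Each round changes the potentials by at most $n^{O(1)}\tau$. Hence every $M$ that occurs is a slack matrix. ∎

#### A.2.2 Proof of Theorem 4.2

(i) Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of the chosen basis. The greedy rule gives $|\langle v_i,e_l\rangle|\le\langle v_{i_l},e_l\rangle$ for all $i\in A'$. Write $v_i=\sum_l\lambda_lv_{i_l}$ and take the inner product with $e_l$. This yields $|\lambda_l|\le1+\sum_{l'>l}|\lambda_{l'}|$, so $\sum_l|\lambda_l|<2^{d+1}$.

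The difference $M_{ij}-M_{zj}$ is linear in $v_i$. For $j\in W\setminus W'$ it is therefore at most $2^{d+1}\varepsilon M_{zj}=M_{zj}/4$ in absolute value. The covering claim follows by induction on $k$. Finally, $W'\cap R_k=\varnothing$ by step 1, and $R_h=J$.

(ii) Condition on the earlier samples, which fix the cells of level $k-1$. For rows $z,i$ of a cell $(A,W)$, consider the set $\{j\in W:|M_{ij}-M_{zj}|>\varepsilon M_{zj}\}$. There are at most $n^2$ such sets. W.h.p. $R_k$ meets each of them that has more than $Cw_k\log n$ elements. Each $W'$ is a union of at most $d+1$ of these sets, all of which avoid $R_k$.

(iii) Fix a set of rows that is comparable on $R_{\le k}$, a row $i_0$ in it, and a cell $(A,W)$ of level $k-1$. For each cluster of this cell that meets the set, take its center $z$ and form the vector
$$(M_{zj}/M_{i_0j})_{j\in W\cap R_k}.$$
These vectors lie in a space of dimension at most $d+2$ and have entries in $[1/(2\Lambda),2\Lambda]$. By step 1, they are $\varepsilon/(2\Lambda)$-separated in the maximum norm. A volume argument shows that there are at most $C$ of them. The same holds at all earlier levels, so the set meets at most $C^k$ clusters of level $k$.

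(iv) By (ii), w.h.p. $|W\cap R_k|=O(K\log n)$ for every cell of level $k-1$. The packing argument in (iii) and Lemma 4.1(i) show that such a cell has at most $CN(A,W\cap R_k)=\widetilde O(1)$ clusters. Steps 1–3 thus take time $\widetilde O(1)$ per row. Step 4 takes time $O(|W|)=\widetilde O(w_k)$ per new cell. In the pruned version, $q_kw_k\le|I|$. ∎

#### A.2.3 Proof of Lemma 4.1

Write $M_{ij}=f_j(y_i)$, where $y_i=(x_i,\phi_i)$ and $f_j(x,\phi)=\phi+\psi_j-2\langle x,u_j\rangle$. The points $y_i$ lie in the interior of a cube $Q\subset\mathbb R^{d+1}$ on which all $|f_j|\le2^{O(L)}$.

Consider a simplex in $Q$ on which $f_j\ge0$ for all $j\in R$. Classify the points $y_i$ in it by the dyadic ranges of their barycentric coordinates, treating all values below $2^{-CL}$ as one range. This gives $O(L^{d+2})$ classes. The $f_j$ are affine and nonnegative at the vertices. So, for $C$ large, two rows in one class satisfy
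$$M_{ij}\le2M_{i'j}+\tau\le3M_{i'j}\qquad(j\in R).$$
It remains to cover the points $y_i$ by few such simplices.

(i) Move the inequalities defining $Q\cap\{f_j\ge0:j\in R\}$ inward by small generic amounts. Since $f_j(y_i)\ge\tau$, the resulting polytope still contains all $y_i$, and it is simple. By the upper bound theorem (McMullen, 1970), it has $O((1+|R|)^{\lfloor(d+1)/2\rfloor})$ vertices. Its barycentric subdivision has $(d+1)!$ simplices per vertex.

(ii) For $u_j=r_j\theta$, the inequality $f_j\ge0$ reads $\langle x,\theta\rangle\le(\phi+\psi_j)/(2r_j)$. On each ray, the minimum of the right-hand sides is piecewise linear in $\phi$. These $k$ functions have at most $|R|$ breakpoints in total.

Slice $Q\cap\{f_j\ge0:j\in R\}$ at all these values of $\phi$. Each slice is defined by $k+O(1)$ inequalities, so it has $(k+2)^{O(1)}$ vertices. By Carathéodory's theorem, it is covered by $(k+2)^{O(1)}$ simplices. ∎

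#### A.2.4 Proof of Lemma 4.2

Let $\ell_i(u)=2\langle x_i,u\rangle-\phi_i$ and $\Psi=\max_i\ell_i$. Put
$$\mu_i=\min_\Omega(\Psi-\ell_i)\ge0,\qquad F_i=\Psi-\ell_i-\mu_i .$$
Each $F_i$ is convex with minimum zero on $\Omega$. Since $\psi_j-\Psi(u_j)=\min_iM_{ij}\ge\tau$, we have
$$M_{ij}=F_i(u_j)+(\mu_i+\tau)+e_j\qquad\text{with }e_j\ge0. \tag{A.6}$$
Define $S_i^k=\{u\in\Omega:F_i(u)\le2^k\tau\}$ for $k\ge0$. This set equals $\Omega$ for some $k=\bar k=O(L)$. Contracting $S_i^{k+1}$ by a factor of two toward a minimizer of $F_i$ gives $\operatorname{vol}S_i^{k+1}\le2^d\operatorname{vol}S_i^k$.

Divide the rows into $O(L^2)$ groups according to $k_i$ and $\lfloor\log_2(\mu_i+\tau)\rfloor$. Fix a group with $k_i=k$, and put $\Gamma=2(d+2)$ and $t=2^{k-1}\tau/\Gamma$. On the epigraph $\mathcal K=\{(u,y):u\in\Omega,\ y\ge\Psi(u)\}$, the affine function $g_i(u,y)=y-\ell_i(u)-\mu_i$ has minimum zero.

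Let $E_i$ be the John ellipsoid of the cap $\mathcal K_i=\mathcal K\cap\{g_i\le t\}$. Then $E_i\subseteq\mathcal K_i\subseteq(d+1)E_i$, where dilations are about the center. Choose a maximal family of representatives $z$ with pairwise disjoint ellipsoids $\frac12E_z$. Assign every other row $i$ to a representative $z$ for which $\frac12E_i$ meets $\frac12E_z$.

(i) The function $g_z$ is nonnegative on $E_i$ and is at most $t$ at some point of $\frac12E_i$. Its value at the center of $E_i$ is therefore at most $2t$, and $g_z\le\Gamma t$ on $\mathcal K_i$.

Now let $v\in\mathcal K$ have $g_i(v)>t$. Take $v_0\in\mathcal K$ with $g_i(v_0)=0$ and put $\lambda=t/g_i(v)$. Then $v_0+\lambda(v-v_0)\in\mathcal K_i$. Since $g_z(v_0)\ge0$, it follows that $\lambda g_z(v)\le\Gamma t$, that is, $g_z(v)\le\Gamma g_i(v)$. By symmetry, on $\Omega$,
$$\Gamma^{-1}\max\{F_z,t\}\le\max\{F_i,t\}\le\Gamma\max\{F_z,t\}.$$

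If $k\ge1$, then outside $S_z^{k-1}$ we have $F_z>\Gamma t$, and hence $F_i>t$. There, any two functions $F_i$ of the class have ratio at most $\Gamma^2$. If $k=0$, then $t<\tau$, and $F_i\le\Gamma^2(F_{i'}+\tau)$ on all of $\Omega$ for $i,i'$ in the class. In both cases (A.6) bounds the ratio of two rows by $\Gamma^2+2\le\Lambda$.

(ii) By convexity of $F_z$,
$$\operatorname{vol}\mathcal K_z=\int_\Omega(t-F_z)_+\ \ge\ \frac t2\operatorname{vol}\{u\in\Omega:F_z(u)\le t/2\}\ \ge\ \frac t2(4\Gamma)^{-d}\operatorname{vol}S_z^k .$$
Thus $\operatorname{vol}(\frac12E_z)\ge ct\operatorname{vol}S_z^k$. These ellipsoids are disjoint. They lie in the layer $\Psi(u)\le y\le\Psi(u)+t$ above $\bigcup_zS_z^k$, which has volume $t\operatorname{vol}(\bigcup_zS_z^k)$. Summing over the $O(L^2)$ groups proves (ii). ∎
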